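\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Limits to closed-form Kronecker estimators]{Limits to Closed-Form Maximum Likelihood Estimation of Structured Kronecker Covariance Matrices}
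\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Drton, Grosdos and McCormack found dimensions and sample sizes at which the maximum likelihood estimator of a Kronecker covariance matrix is a rational function of the data. We ask whether such formulas extend to larger samples when the factors are constrained. We allow every irreducible, scale-invariant algebraic model in which neither factor is fixed up to scale. For $m_1\times m_2$ data, no such model has a rational estimator once the sample size exceeds $m_1/m_2+m_2/m_1+2$. In the dimensions where the known formulas apply, their sample size is within one of the largest that any such model permits. For sample sizes above $m_1m_2$ we give a sharp lower bound on the maximum likelihood degree in terms of parameter counts. In that range the estimator is not expressible by radicals if, up to scale, each factor has at least four parameters and the model has at least eight.

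\smallskip
\noindent\textit{Keywords:} Galois group; Kronecker covariance; matrix normal model; maximum likelihood degree; structured covariance.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Structured Kronecker covariance matrices}

In the centered matrix normal model, the vectorization of a random $m_1\times m_2$ matrix is Gaussian with mean zero and concentration matrix $K_2\otimes K_1$. Here $K_j$ lies in the positive definite cone $\PD(m_j)$, and we assume $m_1,m_2\ge2$. Applications often constrain the factors further. A factor may be autoregressive, have an intraclass correlation pattern \cite{SRR08}, follow a graphical model \cite{YL12}, or itself be a Kronecker product. The two factors may also share parameters. This article treats all such constraints at once.

Let $V_j$ be the space of complex symmetric $m_j\times m_j$ matrices, and put $\PP=\PP(V_1)\times\PP(V_2)$. A point $([K_1],[K_2])$ of $\PP$ is \emph{positive} if it has positive definite representatives. We write $X^+$ for the set of positive points of $X\subseteq\PP$.

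\begin{definition}[Structured Kronecker model]
A structured Kronecker model is an irreducible closed subvariety $X\subseteq\PP$ in which $X^+$ is Zariski dense. Its concentration matrices are the products $K_2\otimes K_1$ with $K_j\in\PD(m_j)$ and $([K_1],[K_2])\in X$. Let $e=\dim X$, let $e_j$ be the dimension of the image of $X$ in $\PP(V_j)$, and put
\[
r=\min\{e_1,\,e_2,\,\lfloor e/2\rfloor\}.
\]
We say that both factors vary if $e_1,e_2\ge1$.
\end{definition}

The overall scale is always a free parameter, and $X=\PP$ is the unstructured model. If the factors are constrained separately, then $X=X_1\times X_2$ and $r=\min\{e_1,e_2\}$.

\subsection{Maximum likelihood estimation}

Let $N_u$ be the sample size from which on the unstructured model almost surely has a unique maximum likelihood estimator (MLE). Derksen and Makam \cite[Theorems 1.2 and 1.3]{DM21} determined this number. It satisfies
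\[
N_u\le\Big\lfloor\frac{m_1}{m_2}+\frac{m_2}{m_1}\Big\rfloor+1 .
\]
Drton, Grosdos and McCormack \cite{DGM24} showed that the unstructured MLE from $n$ observations is a rational function of the data if $m_1+1=nm_2$ and $n\ge m_2$. The same holds if $m_1=m_2+1$ and $n=2$, a case that goes back to \cite{DKH21}. In both settings $n=N_u$.

As in \cite{DGM24}, the \emph{ML degree at sample size $n$} is the number, possibly infinite, of complex solutions of the likelihood equations for a generic sample of size $n$. Towards a converse of their result, \cite[Proposition 4.4]{DGM24} constructs particular large samples for which the unstructured model has several solutions.

A converse for the unstructured model would not settle the question for its submodels, since a constraint can lower the ML degree as well as raise it. There are also many candidate constraints. For vector data, directed graphical models and several other families have rational estimators \cite{AGKMS23}, and an undirected graphical model has one exactly when its graph is chordal \cite{ADMV24}. Gaussian models with a rational MLE correspond to solutions of a nonlinear differential equation, whose classification is left open in \cite{AGKMS23}. That correspondence assumes a generic sample covariance matrix, so it does not cover small samples.

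Our main result is that no constraint under which both factors vary carries a rational formula more than one observation past $N_u$. Since constraints may lower the sample size that a model needs, we state the result in terms of the model's own threshold. Call a point of $X$ \emph{ordinary} if $X$ is smooth there and the two projections have differentials of ranks $e_1$ and $e_2$. Such points form a dense Zariski open set.

\begin{definition}[Regular sample]
A real sample is regular for $X$ if the likelihood, maximized over the scale, has compact superlevel sets on $X^+$ and a unique maximizer, and this maximizer is an ordinary point with nonsingular Hessian. We denote by $N(X)$ the least sample size at which regular samples have positive Lebesgue measure.
\end{definition}

We call the MLE \emph{rational at sample size $n$} if some rational function of the sample maximizes the likelihood for almost every sample of size $n$. The following theorem is proved in Section~\ref{sec:rational}.

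\begin{theorem}\label{thm:rational}
Let $X$ be a structured Kronecker model in which both factors vary. Then $N(X)\le N_u$. At every sample size $n\ge N(X)+2$, the MLE is not rational and the ML degree is at least two. In particular, this holds whenever $n>m_1/m_2+m_2/m_1+2$.
\end{theorem}

For square matrices, five observations therefore exclude a rational formula in every such model. The formulas of \cite{DGM24} show that $N(X)+2$ cannot be replaced by $N(X)$. We do not know whether it can be replaced by $N(X)+1$.

Section~\ref{sec:degree} gives two quantitative results. The first concerns samples close to the threshold, and the second concerns large samples.

\begin{theorem}\label{thm:growth}
Let $X$ be a structured Kronecker model that is smooth at its positive points. If $0\le j\le r$ and $n\ge N_u+2j$, then the ML degree at sample size $n$ is at least $j+1$.
\end{theorem}

\begin{theorem}\label{thm:radicals}
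Let $X$ be any structured Kronecker model and let $n>m_1m_2$. Then the ML degree is at least $r+1$. If $r\ge4$, the MLE cannot be expressed by radicals in the entries of the sample. Both statements are sharp: for each $r\ge1$ there is a model, in suitable dimensions, with ML degree $r+1$, and for $r\le3$ its MLE can be expressed by radicals.
\end{theorem}

The three proofs share one mechanism. Two observations can add to the log-likelihood a product $A(K_1)B(K_2)$ of two linear forms. When this term is large, it produces critical points near the set $A=B=0$. For suitable indefinite forms, one of these points is an analytic continuation of the MLE. For positive semidefinite forms, none of them is positive definite.

We also use several established tools: geodesic convexity \cite{Wie12}, irreducibility of the Gaussian likelihood correspondence \cite{DGS22,AGKMS23}, normal crossing compactifications as in \cite{CHKS06}, and the equality of Galois and monodromy groups \cite{Har79}. See \cite{Duf25} for Galois groups of other estimation problems.

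\section{Preliminaries}

This section sets up the likelihood equations on a subvariety of $\PP$ and relates their solutions to those on a linear section.

\subsection{Likelihood equations of a structured model}

Put $p=m_1m_2$. A sample $Y=(Y_1,\dots,Y_n)$, with $y_i=\operatorname{vec}(Y_i)$, enters the likelihood through the bilinear form
\[
S_Y(K_1,K_2)=\sum_{i=1}^n y_i^\top(K_2\otimes K_1)y_i .
\]
We use the same formula, without conjugation, for complex samples. Up to constants, the log-likelihood is $nm_2\log\det K_1+nm_1\log\det K_2-S_Y(K_1,K_2)$. The best multiple of $K_2\otimes K_1$ has coefficient $np/S_Y(K_1,K_2)$. It remains to maximize $f_{S_Y}$ over $X^+$, where
\[
f_S=\varphi-\log S(K_1,K_2),\qquad
\varphi=\frac1{m_1}\log\det K_1+\frac1{m_2}\log\det K_2 .
\]
The differential $df_S$ is a rational one-form on $\PP$ for every nonzero $S\in V_1^*\otimes V_2^*$.

Call $U\subseteq\PP$ \emph{admissible} if it is a smooth locally closed subvariety on which neither determinant vanishes. A \emph{critical point of $S$ on $U$} is a point of $U$ where $S\neq0$ and $df_S|_U=0$. It is \emph{nondegenerate} if the Hessian of $f_S|_U$ is nonsingular there. The ML degree counts the critical points of $S_Y$, for generic $Y$, on the largest admissible open subset $X^\circ$ of $X$.

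Nondegenerate critical points persist under perturbation, by the implicit function theorem. Having at least $d$ of them is thus an open condition, and it is also constructible. In an irreducible algebraic family, it holds for the generic member once it holds for one member. In particular, one complex sample with $d$ nondegenerate critical points shows that the ML degree is at least $d$.

The transformations $Y_i\mapsto G_1Y_iG_2^\top$, with $G_j$ real and invertible, correspond to congruences of the factors. These act transitively on $\PP^+$, so we may choose coordinates in which a given positive point is $([I],[I])$. Every positive point is then uniquely of the form $([e^{H_1}],[e^{H_2}])$ with $H_j$ real, symmetric and traceless. With $H=H_2\otimes I+I\otimes H_1$, a real sample has
\begin{equation}\label{eq:exp}
f_{S_Y}=-\log\sum_i y_i^\top e^{H}y_i .
\end{equation}

\begin{lemma}\label{lem:stable}
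Let $Y$ be a real sample with a unique MLE $x\in\PP^+$ in the unstructured model. Then the Hessian of $f_{S_Y}$ at $x$ is negative definite, and $f_{S_{Y'}}$ has compact superlevel sets on $\PP^+$ for all real $Y'$ near $Y$. If $x$ is an ordinary point of $X$, then all real $Y'$ near $Y$ are regular for $X$.
\end{lemma}

\begin{proof}
Assume $x=([I],[I])$. For $\|H\|=1$, the function $q_H(s)=\sum_i y_i^\top e^{sH}y_i$ is convex and has its unique minimum at $s=0$. We have $q_H''(0)=\sum_i\|Hy_i\|^2>0$, since otherwise $q_H$ would be constant. This proves the first claim.

Fix $\delta>0$. The inequality $\min_{\|H\|=1}q_H(\delta)>q_H(0)$ persists when $Y$ is replaced by a nearby $Y'$. By convexity, the functions $q_H$ of $Y'$ tend to infinity uniformly in $H$ and exceed $q_H(0)$ for $s\ge\delta$. Thus the superlevel sets are compact. If $x\in X$, it also follows that all maximizers on $X^+$ lie in the ball $\|H\|<\delta$. If $x$ is ordinary, $\delta$ is small and $Y'$ is close enough to $Y$, this ball contains exactly one critical point on $X$, which is ordinary and nondegenerate.
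\end{proof}

We can transform a sample so that its unstructured MLE is any prescribed positive point. Hence for each $n\ge N_u$ the regular samples contain a nonempty open set, and $N(X)\le N_u$.

\begin{lemma}\label{lem:append}
Appending sufficiently small real observations to a regular sample gives a regular sample with a nearby MLE. Consequently, regular samples have positive measure at every size $n\ge N(X)$.
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be the old and new objective functions, and let $x_0$ maximize $f$. Since $f'\le f$ on $X^+$, the superlevel sets of $f'$ are compact. The maximizers of $f'$ lie in $\{f\ge f'(x_0)\}$. This set shrinks to $x_0$ as the new observations tend to zero, so the implicit function theorem gives the first claim. The second follows from Fubini's theorem.
\end{proof}

\subsection{Linear sections}

The letters $A$ and $B$ will denote linear forms on $V_1$ and $V_2$, respectively. A form is \emph{elementary} if it is $K\mapsto a^\top Ka'$ for vectors $a,a'$, and \emph{real elementary} if both vectors are real.

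\begin{lemma}\label{lem:forms}
Let $x\in X^+$ be ordinary and let $k\le r$. There are real elementary forms $A_1,\dots,A_k$, $B_1,\dots,B_k$ that vanish at $x$ and have linearly independent differentials on $T_xX$.
\end{lemma}

\begin{proof}
The differentials of the forms on $V_j$ that vanish at $x$ fill a subspace $E_j\subseteq T_x^*X$ of dimension $e_j$, and $E_1+E_2=T_x^*X$. A generic $k$-dimensional subspace $F_1\subseteq E_1$ meets $E_2$ in dimension $\max\{0,k-e+e_2\}$. This intersection has codimension $\min\{e_2,e-k\}\ge k$ in $E_2$. Hence some $k$-dimensional $F_2\subseteq E_2$ has $F_1\cap F_2=0$, and $dA_1\wedge\dots\wedge dB_k\ne0$ for some forms vanishing at $x$.

This wedge product is multilinear, so it suffices that the real elementary forms vanishing at $x$ span all forms vanishing at $x$. At $x=([I],[I])$ this says that the matrices $aa'^\top+a'a^\top$ with $a\perp a'$ real span the traceless symmetric matrices, which they do.
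\end{proof}

\begin{lemma}\label{lem:split}
Let $U$ be admissible, and let $A_1,\dots,A_k,B_1,\dots,B_k$ vanish at $x\in U$ with independent differentials. Let $Z$ be their common zero set in $U$ near $x$, and put $T=\sum_iA_i\otimes B_i$. Suppose that $x$ is a nondegenerate critical point of $S$ on $Z$.

Then for small $\eps\ne0$, the form $T+\eps S$ has exactly one critical point $\chi(\eps)$ in a fixed neighborhood of $x$ in $U$, and it is nondegenerate. The map $\chi$ is holomorphic in $\eps$, including at $\eps=0$, and jointly in small perturbations of $A_i,B_i,S$. Its value at $\eps=0$ is the critical point of $S$ on $Z$ near $x$. If $x$ is also critical for $S$ on $U$, then $\chi(\eps)=x$ for the unperturbed forms.
\end{lemma}

\begin{proof}
Choose local representatives $K_1,K_2$. Complete the functions $u_i=A_i(K_1)$ and $v_i=B_i(K_2)/S(K_1,K_2)$ to local coordinates $(u,v,z)$ on $U$. Then
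\begin{equation}\label{eq:local}
f_{T+\eps S}=f_S-\log(\eps+u^\top v).
\end{equation}
Where $\eps+u^\top v\ne0$, the critical equations are
\[
v=(\eps+u^\top v)\,\partial_uf_S,\qquad
u=(\eps+u^\top v)\,\partial_vf_S,\qquad
\partial_zf_S=0 .
\]
At $\eps=0$ the point $x$ solves this system. The Jacobian there is invertible because $\partial_z^2f_S$ is. The implicit function theorem gives a locally unique holomorphic solution. By uniqueness it has $u=v=0$ at $\eps=0$, also for perturbed forms. Hence $u,v=O(\eps)$, and $\eps+u^\top v\neq0$ for small $\eps\ne0$. The solution is therefore a nondegenerate critical point. If $df_S=0$ at $x$, then $x$ solves the system for every $\eps$.
\end{proof}

\section{An obstruction to a rational MLE}\label{sec:rational}

In this section we fix a regular sample and study the MLE as a function of two further observations. Let the fixed sample be $y_1,\dots,y_{n-2}$, with form $S$ and MLE $x_0$. Put $w=y_{n-1}+\mathrm{i}\,y_n$ and $w'=y_{n-1}-\mathrm{i}\,y_n$. The enlarged sample has the form
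\begin{equation}\label{eq:two}
S(K_1,K_2)+w^\top(K_2\otimes K_1)w' .
\end{equation}
For complex observations, $w$ and $w'$ are arbitrary vectors in $\CC^p$. On the connected open set where $\|w\|\,\|w'\|$ is small, \eqref{eq:two} has a unique critical point $\hat x(w,w')$ on $X^\circ$ near $x_0$, and this point depends holomorphically on $(w,w')$. By Lemma~\ref{lem:append}, it is the MLE when the two observations are real and small.

\begin{proposition}\label{prop:germ}
If both factors vary, then $\hat x$ is not a rational map.
\end{proposition}

\begin{proof}
We treat $e\ge2$ and $e=1$ separately.

\smallskip
\emph{The case $e\ge2$.} Here $r\ge1$. Suppose that $\hat x$ is rational. For $c=(a,a',b,b')\in\CC^{2m_1+2m_2}$, put
\[
A(K_1)=a^\top K_1a',\qquad B(K_2)=b^\top K_2b',\qquad
\psi(t,c)=\hat x(t\,b\otimes a,\;b'\otimes a').
\]
The rational map $\psi$ is defined at every point $(0,c)$, where it equals $x_0$. For small $t$ it is the critical point of $S+tA\otimes B$ near $x_0$. We study its value at $t=\infty$ in two ways.

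By Lemma~\ref{lem:forms}, there is a real $c_0$ for which $A$ and $B$ vanish at $x_0$ with independent differentials. By \eqref{eq:local}, $x_0$ is then critical for $S+tA\otimes B$ for every $t\in\CC$. The determinant of its Hessian is a polynomial in $t$ that is nonzero at $t=0$, so it has a finite zero set $Q$. The implicit function theorem gives a holomorphic family of critical points near $(\CC\setminus Q)\times\{c_0\}$ that equals $x_0$ on this set. The family agrees with $\psi$ near $t=0$. Since $\CC\setminus Q$ is connected, it agrees with $\psi$ throughout.

The Hessian of $f_S$ at $x_0$ is negative definite on the real tangent space, and hence on every real subspace. So $x_0$ is a nondegenerate critical point of $S$ on the section $A=B=0$. Lemma~\ref{lem:split} gives a holomorphic family $\chi(\eps,c)$ near $(0,c_0)$ with $\chi(\eps,c_0)=x_0$. Local uniqueness at a large value of $t$, followed by the identity theorem, gives $\psi(1/\eps,c)=\chi(\eps,c)$. Thus $\psi$ is defined at $(\infty,c_0)$. For $c$ near $c_0$, and therefore for all $c$ in a nonempty Zariski open set,
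\begin{equation}\label{eq:infinity}
\psi\text{ is defined at }(\infty,c),\qquad
\psi(\infty,c)\in X^\circ,\qquad
A\text{ vanishes at }\psi(\infty,c).
\end{equation}

The tuples with $a'=\bar a\ne0$ and $b'=\bar b\ne0$ are Zariski dense, so we can fix one that satisfies \eqref{eq:infinity}. Now $A$ and $B$ have real coefficients and are positive on positive definite matrices. The map $t\mapsto\psi(t,c)$ extends to a morphism $\psi\colon\PP^1\to X$. It is real for small real $t$ by local uniqueness, and hence for all real $t$.

We claim that $\psi(t)$ is positive for all $t\ge0$. Otherwise there is a first $t_*>0$ at which positivity fails. For $0\le t<t_*$, put $F(t)=f_{S+tA\otimes B}(\psi(t))$. Since $\psi(t)$ is critical for small $t$,
\[
F'(t)=-\frac{AB}{S+tAB}\big(\psi(t)\big)
\]
for small $t$, and by analyticity on all of $[0,t_*)$. Thus $F'(t)\ge-1/t$, and $F$ is bounded below on $[t_*/2,t_*)$. Since $f_S(\psi(t))\ge F(t)$, these points $\psi(t)$ lie in one superlevel set of $f_S$. That set is compact in $X^+$. So $\psi(t_*)$ is positive, which proves the claim.

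It follows that $\psi(\infty)$ has positive semidefinite representatives. They are nonsingular by \eqref{eq:infinity}, and so positive definite. Then $a^\top K_1\bar a>0$, which contradicts \eqref{eq:infinity}.

\smallskip
\emph{The case $e=1$.} Write $K=K_2\otimes K_1$ and, locally on $X^\circ$, $\tilde K=K/\det(K)^{1/p}$. Viewing a bilinear form $T$ as a linear function of $K$, we have $f_T=-\log T(\tilde K)$. The critical equation is therefore $T(d\tilde K)=0$. The direction
\[
\gamma=[\,d\tilde K\,]=\big[\,dK-\tfrac1p\tr(K^{-1}dK)\,K\,\big]
\]
defines a morphism from the normalization $\bar X$ to the projective space of symmetric $p\times p$ matrices. Let $\delta$ be the degree of the pullback of a hyperplane.

We show that $\delta\ge2$. Otherwise the image of $\gamma$ lies in a line. Then $\tilde K$ moves in an affine plane, and the Segre image of $X$ lies in a projective plane. The Segre variety is cut out by quadrics, and one projection is constant on each linear space that it contains. As both factors vary, $X$ must be a smooth conic, and each projection maps it isomorphically onto a line.

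The first of these lines is spanned by a positive definite $L$ and a real symmetric $L'$. The matrix $L^{-1}L'$ is diagonalizable and not scalar, so $\det K_1$ has at least two distinct zeros on $X$. For generic $T$, the form $df_T$ on $X\cong\PP^1$ has poles at all zeros of the two determinants, where its residues are positive, and at the two zeros of $T$. It therefore has at least two zeros, counted with multiplicity. They are zeros of $T(\gamma)$ with the same multiplicities, contradicting $\delta\le1$.

Now consider the hypersurface
\[
\Big\{(z,w,w')\in\bar X\times\CC^{2p}:\ \sum_{i\le n-2}y_i^\top\gamma(z)y_i+w^\top\gamma(z)w'=0\Big\}.
\]
It contains no fiber $\{z\}\times\CC^{2p}$. At a smooth positive point, $K^{-1}\gamma$ is nonzero, traceless and diagonalizable, so $\gamma$ generically has rank at least two. The generic fiber over $\bar X$ is thus a quadric whose quadratic part has rank at least four. Hence the hypersurface is irreducible and reduced, and it has degree $\delta\ge2$ over $\CC^{2p}$. It contains the graph of $\hat x$, so $\hat x$ is not rational.
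\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
We saw that $N(X)\le N_u$. Let $n\ge N(X)+2$. By Lemma~\ref{lem:append}, regular samples of size $n-2$ have positive measure. If the MLE were rational at size $n$, Fubini's theorem would give one of them for which the MLE is almost everywhere a rational function of the last two observations. Then $\hat x$ would be rational, contrary to Proposition~\ref{prop:germ}.

For the ML degree, fix any regular sample of size $n-2$. Consider the variety of triples $(x,w,w')$ such that $x$ is a nondegenerate critical point of \eqref{eq:two} on $X^\circ$. The graph of $\hat x$ lies in one of its irreducible components. This component has degree at least two over $\CC^{2p}$, because $\hat x$ is not rational. So some complex sample of size $n$ has two nondegenerate critical points.
\end{proof}

The next example shows that, for all $m_1>m_2$, the bound $m_1/m_2+m_2/m_1+2$ is correct up to an additive constant.

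\begin{example}
Let $nm_2<m_1$. For $\beta\in\RR^{nm_2}$, put $v=(\beta^\top,0,\dots,0,1)^\top\in\RR^{m_1}$ and $E=\diag(1,\dots,1,0)$. Let $K_1=E+vv^\top$, and leave $K_2$ unconstrained. This model regresses the last row on the first $nm_2$ rows, and both factors vary. Since $\det K_1=1$, its log-likelihood is
\[
nm_1\log\det K_2-\tr(K_2R)-\sum_i v^\top Y_iK_2Y_i^\top v,
\qquad R=\sum_iY_i^\top EY_i .
\]
For generic data, the $nm_2$ linear equations $v^\top Y_i=0$ have a unique solution $\hat\beta$. Together with $\hat K_2=nm_1R^{-1}$, it gives a rational MLE at sample size $n$.
\end{example}

\section{Higher ML Degrees and Solvability by Radicals}\label{sec:degree}

We now intersect the model with several pairs of hyperplanes. Near the threshold, each pair costs two observations and supplies one more solution.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
We prove the following statement by induction on $j$. Let $U$ be admissible and defined over $\RR$, with $U^+$ closed in $\PP^+$. Suppose that real elementary forms $A_1,\dots,A_j,B_1,\dots,B_j$ vanish at some $x\in U^+$ with independent differentials. Then some complex sample of size $N_u+2j$ has $j+1$ nondegenerate critical points on $U$. The theorem follows from Lemma~\ref{lem:forms} on taking $U=X^\circ$ and appending zero observations.

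For $j=0$, take a sample whose unique unstructured MLE is $x$, and apply Lemma~\ref{lem:stable}.

Let $j\ge1$, and parametrize pairs $(A,B)$ of elementary forms by $c=(a,a',b,b')$ as before. At each point of $U$, the map $(a',b')\mapsto(A(K_1),B(K_2))$ is linear and onto if $a,b\ne0$. By generic smoothness, the intersection $Z_c=U\cap\{A=B=0\}$ is transversal for all $c$ in a nonempty Zariski open set. Perturb $(A_j,B_j)$ to a real $c$ in this set. The $2j$ forms still have a common positive zero with independent differentials. By induction, some sample $Y$ of size $N_u+2j-2$ has $j$ nondegenerate critical points on $Z_c$.

The same then holds for generic $(Y,c)$. So we may choose $Y$ real with a unique unstructured MLE, and $c$ with $a'=\bar a\ne0$ and $b'=\bar b\ne0$. For this $c$, the set $Z_c$ does not meet the Euclidean closure of $\PP^+$. By Lemma~\ref{lem:split}, for large real $t$ the form $S_Y+tA\otimes B$ has $j$ nondegenerate critical points on $U$ outside that closure. This form comes from the real sample
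\[
\big(Y,\ \sqrt t\,\operatorname{Re}(ab^\top),\ \sqrt t\,\operatorname{Im}(ab^\top)\big).
\]
Every nearby real sample $Y'$ retains $j$ such points. By Lemma~\ref{lem:stable}, $f_{S_{Y'}}$ has compact superlevel sets on $\PP^+$. It therefore has a maximizer on $U^+$, which is one more critical point.

It remains to show that this point is nondegenerate for almost all $Y'$. By Sard's theorem, it suffices that at each positive critical point the derivative of $df_{S_{Y'}}|_{U^+}$ with respect to $Y'$ is onto. Move the point to $([I],[I])$, and let $H\neq0$ be a tangent vector to $U^+$. By \eqref{eq:exp},
\[
df_{S_{Y'}}(H)=-\frac{\sum_i y_i'^\top Hy_i'}{\sum_i\|y_i'\|^2}.
\]
The numerator vanishes at a critical point, so the derivative in $Y'$ is zero only if all $Hy_i'=0$. In that case $f_{S_{Y'}}$ is constant along the unbounded curve $s\mapsto e^{sH}$, which contradicts compactness.
\end{proof}

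For the rest of the section let $n>p$. The map $Y\mapsto S_Y$ is the composition of $Y\mapsto\sum_iy_iy_i^\top$ with a linear surjection onto $V_1^*\otimes V_2^*$. Over nonsingular matrices, the fibers of the first map are $\mathrm{SO}_n(\CC)$-orbits and thus irreducible. So the function field $\CC(S)$ is algebraically closed in $\CC(Y)$. We may therefore compute the ML degree and the Galois group with a generic bilinear form $S$ in place of $S_Y$.

Let $U$ be irreducible and admissible. The pairs $(x,S)$ with $x$ critical for $S$ on $U$ form an open subset of a vector bundle over $U$. This set is irreducible, so monodromy acts transitively on the critical points of a generic form.

We also need forms of low rank, where rank refers to $S$ as an element of $V_1^*\otimes V_2^*$. Let $\mathcal O$ be the variety of triples $(x,[\xi],[\eta])$ with $x=([K_1],[K_2])\in\PP$, $\xi\in V_1^*$, $\eta\in V_2^*$ and $\xi(K_1)\eta(K_2)\ne0$. It has dimension $2\dim\PP$, and $\mathrm{GL}(V_1)\times\mathrm{GL}(V_2)$ acts on it transitively. For $S(x)\ne0$, put
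\[
\sigma_S(x)=\big(x,\,[S(\cdot,K_2)],\,[S(K_1,\cdot)]\big)\in\mathcal O .
\]
Let $\Lambda\subseteq\mathcal O$ consist of the triples in which $x$ is critical for $\xi\otimes\eta$ on $U$. By the product rule, $x$ is critical for $S$ on $U$ exactly when $\sigma_S(x)\in\Lambda$.

Over the nonsingular matrices, the map $(x,[\xi],[\eta])\mapsto df_{\xi\otimes\eta}(x)$ identifies $\mathcal O$ with the cotangent bundle of $\PP$. It takes $\sigma_S$ to $df_S$, and $\Lambda$ to the conormal bundle of $U$. So $\Lambda$ is smooth and irreducible of dimension $\dim\PP$. A critical point is nondegenerate exactly when the image of $\sigma_S$ meets $\Lambda$ transversally there.

Kleiman's theorem \cite{Kle74} says that, in a complex homogeneous space, a generic translate of one subvariety meets another in the expected dimension or not at all, and does so transversally if both are smooth. It follows that a generic form of rank $k$ has finitely many critical points on $U$, all nondegenerate. Call their number $\lambda_k(U)$, and write $D(U)$ for the number at maximal rank. For reducible $U$ we add over the components.

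\begin{proposition}\label{prop:count}
Let $U$ be irreducible and admissible, and let $1\le k\le\min_j\dim V_j$. Let $Z$ be the common zero set in $U$ of generic forms $A_1,\dots,A_k,B_1,\dots,B_k$. Then
\[
D(U)=\lambda_k(U)+D(Z).
\]
\end{proposition}

\begin{proof}
Let $\cA$ and $\cB$ be the spans of the $A_i$ and of the $B_i$. Put $T=\sum_iA_i\otimes B_i$, and take $S$ generic. For small $\eps\ne0$, the form $T+\eps S$ has $D(U)$ critical points. Exactly one lies near each critical point of $T$ on $U$. By Lemma~\ref{lem:split}, exactly one lies near each critical point of $S$ on $Z$. It suffices to show that every sequence $x_\eps$ of critical points with $\eps\to0$ has a subsequence converging to a point of one of these two kinds.

By resolution of singularities, the inclusion $U\subseteq\PP$ extends to a morphism $\tilde U\to\PP$, where $\tilde U$ is smooth and projective and $\tilde U\setminus U$ is a simple normal crossing divisor. Stratify $\tilde U$ by the intersections of the components of this divisor, with $U$ as the open stratum. Using local nonzero representatives $K_1,K_2$ on $\tilde U$, put $u_i=A_i(K_1)$, $v_i=B_i(K_2)$ and $s=S(K_1,K_2)$. For generic forms the following conditions hold.
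\begin{enumerate}
\item[(a)] At each point, those of $u_i,v_i,s$ that vanish have independent differentials along the stratum.
\item[(b)] At a zero of $u^\top v$ with $(u,v)\ne0$, the differential of $u^\top v$ along the stratum is nonzero.
\item[(c)] The boundary $\bar\Lambda\setminus\Lambda$ in $\mathcal O$ meets neither the image $W_1$ of $\sigma_T$ nor the set $W_2$ of triples
\[
\big(x,\,[S(\cdot,K_2)+A],\,[S(K_1,\cdot)+B]\big),
\]
where $A\in\cA$, $B\in\cB$, and $x\in\PP$ satisfies $u=v=0$ and $s\ne0$.
\end{enumerate}
Condition (a) is Bertini's theorem for linear systems without base points. Condition (b) follows from Bertini's theorem for $\cA\otimes\cB$ where $u\ne0$ and $v\ne0$, and from (a) where exactly one of $u,v$ vanishes. Condition (c) follows from Kleiman's theorem. Indeed, $\dim W_1,\dim W_2\le\dim\PP$ and $\dim(\bar\Lambda\setminus\Lambda)<\dim\PP$, and translating $W_1$ and $W_2$ amounts to translating the forms.

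Pass to a subsequence converging to $\tilde x\in\tilde U$, with image $x\in\PP$. Suppose first that $T(x)\ne0$. Then $\sigma_{T+\eps S}(x_\eps)$ tends to $\sigma_T(x)\in W_1\cap\bar\Lambda$. By (c) this limit lies in $\Lambda$, so $x$ is critical for $T$ on $U$.

Suppose now that $T(x)=0$. Choose coordinates at $\tilde x$ in which the divisor is $z_1\cdots z_l=0$. Let $\partial$ denote the gradient in the remaining coordinates. Each determinant is a monomial in $z_1,\dots,z_l$ times a unit, so $\partial\varphi$ is bounded. At $x_\eps$ the critical equations give
\begin{equation}\label{eq:boundary}
\sum_i(v_i\,\partial u_i+u_i\,\partial v_i)+\eps\,\partial s
=(u^\top v+\eps s)\,\partial\varphi
=O\big(\|u\|\,\|v\|+|\eps s|\big).
\end{equation}
In the limit $\partial(u^\top v)=0$, so $u=v=0$ at $\tilde x$ by (b). Now (a) and \eqref{eq:boundary} give $\|u\|+\|v\|=O(|\eps|)$. If $s$ also vanished at $\tilde x$, they would give $|\eps|=O(|\eps|^2+|\eps s|)=o(|\eps|)$, which is impossible. Hence $s(\tilde x)\ne0$. Along a further subsequence,
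\[
\sigma_{T+\eps S}(x_\eps)=\Big(x_\eps,\ \Big[S(\cdot,K_2)+\sum_i\frac{v_i}{\eps}A_i\Big],\ \Big[S(K_1,\cdot)+\sum_i\frac{u_i}{\eps}B_i\Big]\Big)
\]
converges to a point of $W_2\cap\bar\Lambda$. By (c) this point lies in $\Lambda$. Thus $x\in Z$. Since the forms in $\cA$ and $\cB$ vanish on $Z$, the point $x$ is critical for $S$ on $Z$.
\end{proof}

This splitting of the solutions produces special subgroups of the monodromy group. For a permutation group $G$, a \emph{Jordan set} is a set $J$ such that some subgroup of $G$ is transitive on $J$ and fixes every point outside $J$. The next lemma uses classical arguments about such sets.

\begin{lemma}\label{lem:group}
Let $G$ be a transitive group on $D$ points, and let $0<\lambda_1<\lambda_2<\lambda_3<\lambda_4<D$. If $G$ has Jordan sets of sizes $\lambda_2$, $\lambda_4$, $D-\lambda_1$ and $D-\lambda_3$, then $G$ is not solvable.
\end{lemma}

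\begin{proof}
Suppose that $G$ is solvable. Take a system of maximal proper blocks, of size $b\le D/2$. The induced group on the blocks is primitive and solvable. A minimal normal subgroup of it is abelian and transitive, and thus regular. If a nonidentity element fixes a block, its fixed blocks correspond to a proper subgroup of this regular subgroup. So it fixes at most half of the blocks.

Let $J$ be a Jordan set with $|J|>b$. A block that meets both $J$ and its complement is preserved by the subgroup belonging to $J$. It would then contain $J$, which is impossible. So $J$ is a union of at least two blocks, and the subgroup permutes these transitively while fixing the rest. Hence $b$ divides $|J|$, and $|J|\ge D/2$.

Since $\lambda_2+(D-\lambda_3)<D$, one of these two sizes is less than $D/2$, and hence at most $b$. If $\lambda_2\le b$, then $D-b<D-\lambda_1<D$. If $D-\lambda_3\le b$, then $D-b<\lambda_4<D$. In either case there is a Jordan set whose size exceeds $b$ and is not divisible by $b$, a contradiction.
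\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radicals}]
Let $U=X^\circ$, $D=D(U)$ and $\lambda_k=\lambda_k(U)$. We first show that
\begin{equation}\label{eq:chain}
0<\lambda_1<\lambda_2<\dots<\lambda_{r+1}\le D .
\end{equation}
Move an ordinary positive point to $([I],[I])$. For the rank one form $S=\tr\otimes\tr$, this is a critical point with negative definite Hessian. Thus $\lambda_1>0$. For $1\le k\le r$, it is also a nondegenerate critical point of $S$ on the real section given by Lemma~\ref{lem:forms}. Such a point persists when the $A_i,B_i$ are perturbed to generic forms. By Lemma~\ref{lem:split}, the form $T+\eps S$ then has at least $\lambda_k+1$ nondegenerate critical points. Its rank is at most $k+1$. This proves \eqref{eq:chain}, and hence $D\ge r+1$.

Next let $G$ be the monodromy group of the $D$ critical points, and use the notation of Proposition~\ref{prop:count}. For small $\eps$, the critical points of $T+\eps S$ fall into two classes. The first has $\lambda_k$ points, near the critical points of $T$ on $U$. The second has $D-\lambda_k$ points, near those of $S$ on $Z$.

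Move $S$ around a loop of forms that have $D(Z)$ nondegenerate critical points on $Z$, keeping $T$ fixed. By compactness and Lemma~\ref{lem:split}, one small $\eps$ serves for the whole loop. The resulting element of $G$ fixes the first class pointwise. It permutes the second class as the loop permutes the critical points on $Z$. Similarly, move $T$ around a loop of rank $k$ forms in $\cA\otimes\cB$ that have $\lambda_k$ nondegenerate critical points, keeping $S$ fixed. This leaves $Z$ unchanged. The resulting element fixes the second class pointwise and permutes the first as the loop permutes the critical points of $T$.

To show that these loops act transitively, we use Bertini's irreducibility theorem \cite[Theorem 3.3.1]{Laz04}. It states that, under a morphism from an irreducible variety to a projective space, a generic linear subspace has irreducible preimage if its codimension is less than the dimension of the image.

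Let $1\le k<r$. Since $k<e_1$, the set $U\cap\{A_1=\dots=A_k=0\}$ is irreducible. By Lemma~\ref{lem:forms}, $r$ generic forms on $V_1$ and $r$ generic forms on $V_2$ have a common zero on $U$. The image of this set in $\PP(V_2)$ therefore has dimension at least $r>k$. So $Z$ is irreducible, and the second class is a Jordan set of size $D-\lambda_k$.

Let $2\le k\le r$. The map $\Lambda\to\PP(V_1^*)\times\PP(V_2^*)$ is dominant because $\lambda_1>0$. Two applications of Bertini's theorem show that the preimage $\Lambda'$ of $\PP(\cA)\times\PP(\cB)$ is irreducible. Over a point $(x,[\xi],[\eta])$ of $\Lambda'$, the forms $T\in\cA\otimes\cB$ with $\sigma_T(x)=(x,[\xi],[\eta])$ are
\[
T=\tau\,\xi\otimes\eta+T',\qquad \tau\ne0,\quad T'\in\cA_x\otimes\cB_x ,
\]
where $\cA_x$ and $\cB_x$ are the hyperplanes of forms vanishing at $x$. So the critical pairs $(x,T)$ form an open subset of a vector bundle over $\Lambda'$, which is irreducible. The first class is therefore a Jordan set of size $\lambda_k$.

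If $r\ge4$, then \eqref{eq:chain} and Lemma~\ref{lem:group} show that $G$ is not solvable. The monodromy group of a generically finite dominant map of irreducible complex varieties is the Galois group of the normal closure of its function field extension \cite{Har79}. On the open set of regular samples given by Lemma~\ref{lem:stable}, the MLE is one of the $D$ conjugate critical points. Its entries thus generate an extension of $\CC(Y)$ whose normal closure has group $G$. They cannot all be expressed by radicals.

Sharpness is shown in Example~\ref{ex:sharp}.
\end{proof}

\begin{example}\label{ex:sharp}
The factors in this example are the Clifford algebra models of \cite{Jen88}. Let $m_1=m_2=m=2^r$ and
\[
E_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes
\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-i)},\qquad i=1,\dots,r .
\]
These matrices are symmetric and traceless, anticommute, and square to $I$. Take $K_1=u_0I+\sum_iu_iE_i$ and $K_2=v_0I+\sum_iv_iE_i$, so that $e_1=e_2=r$ and $e=2r$. With $J=\diag(1,-1,\dots,-1)$ we have $\det K_1=(u^\top Ju)^{m/2}$. Hence
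\[
f_S=\tfrac12\log(u^\top Ju)+\tfrac12\log(v^\top Jv)-\log(u^\top Cv)
\]
for a matrix $C$ that is generic when $S$ is. At a critical point, $u$ is proportional to $JCv$, and $v$ is an eigenvector of $JC^\top JC$. This matrix generically has $r+1$ distinct eigenvalues, as a diagonal $C$ shows. So the ML degree is at most $r+1$, and by \eqref{eq:chain} it equals $r+1$. For $r\le3$, the MLE is found by solving a polynomial of degree at most four.
\end{example}

When the factors are constrained separately, Proposition~\ref{prop:count} also gives the exact ML degree. For $X_j\subseteq\PP(V_j)$, let $\mu_k(X_j)$ be the usual Gaussian ML degree of the intersection of $X_j$ with a generic linear subspace of codimension $k$. This is the number of critical points of $\frac1{m_j}\log\det K_j-\log\xi(K_j)$ on that intersection, for a generic linear form $\xi$.

\begin{corollary}
If $X=X_1\times X_2$ and $n>m_1m_2$, then the ML degree is $\sum_{k=0}^r\mu_k(X_1)\,\mu_k(X_2)$.
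\end{corollary}

\begin{proof}
For a form of rank one, $f_S$ is a sum of a function of $K_1$ and a function of $K_2$. So $\lambda_1=\mu_0(X_1)\mu_0(X_2)$. For $k=1$, the set $Z$ in Proposition~\ref{prop:count} is a product of generic hyperplane sections. Repeat the argument on its components until one factor is empty.
\end{proof}

\begin{example}
The concentration matrices of a stationary first order autoregression of length at least three form a conic. Its singular matrices occur at the autocorrelations $\rho=\pm1,\infty$. The differential of the objective function has five simple poles, so $\mu_0=3$, while $\mu_1=2$. A product of two such factors therefore has ML degree $13$.

An unstructured factor of size $m$ has $\mu_k=(m-1)^k$ for $k\le2$ \cite{SU10}. For the unstructured model with $m_2=2$, the corollary gives $m_1^2-m_1+1$. This agrees with the limiting values in \cite[Table 2]{DGM24}.
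\end{example}

\section{Conclusion and Open Questions}

The rational formulas of \cite{DGM24} hold at the least sample size that gives a unique MLE. Theorem~\ref{thm:rational} shows that constraining the factors can change little about this. If both factors vary, a rational MLE and a positive probability of regular samples can occur together only at the sample sizes $N(X)$ and $N(X)+1$. The first value occurs, and we have neither an example nor an obstruction for the second. With one extra observation our argument would need the forms $a^\top K_1a$ and $b^\top K_2b$. These vanish at a positive point only for non-real $a$ and $b$, and the Hessian can be singular on the resulting complex section.

Two further questions remain. Theorem~\ref{thm:growth} uses smoothness to ensure that the maximizer is a critical point, and we do not know whether this assumption is needed. Our proof of unsolvability by radicals requires $n>m_1m_2$. It would be interesting to know whether, for $r\ge4$, a bounded number of observations beyond $N_u$ already suffices.

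\end{document}
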